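# Large Deviations of Factor Models with Non-Identical Sub-Exponential Tails: A Sharp Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu(x)$ be the probability that a sum of $N$ independent factors exceeds $x$, and let $T(x)$ be the sum of their individual tail probabilities. Pourbabaee and Shams Solari (2019) asked how $\mu$ and $T$ are related when the factors are *sub-exponential* but not identically distributed, and obtained $\mu\sim T$ for tails on a common regularly-varying scale. We prove that for arbitrary sub-exponential factors and every fixed $N\ge2$, $\mu=o(\sqrt T)$, and that no fixed function of smaller order than $\sqrt T$ is a valid bound. Every heavy-tailed law, Pareto included, has a sub-exponential partner for which $\mu\ge T^{1/2+o(1)}$ along a sequence of thresholds. For one explicit sub-exponential pair, $\mu/T\to\infty$ outside a set of thresholds of density zero. For atomless sub-exponential factors, $o(\mu^{-(1-1/N)})$ conditional Monte-Carlo samples suffice for a given relative precision and confidence, and this is also optimal for that estimator.

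## 1. Introduction

The *large deviation probability (LDP)* of a sum of heavy-tailed risks is usually computed from the *catastrophe principle*: the sum is large because one summand is large. For independent factors this reads

$$\mu(x):=\mathsf P[X_1+\dots+X_N>x]\;\sim\;T(x):=\sum_{i=1}^N\mathsf P[X_i>x]. \tag{1.1}$$

For iid non-negative factors, (1.1) defines the sub-exponential class. The factors of a portfolio, however, seldom share one law. Pourbabaee and Shams Solari (2019, Section 3) ask whether $\mu$ is still related to $T$ if each factor is sub-exponential on its own. They prove (1.1) when all tails are asymptotically proportional to one regularly-varying tail. Under that hypothesis they also analyze the *conditional Monte-Carlo (CMC)* estimator of Asmussen and Kroese (2006), and show that its error probability decays exponentially in the sample size, at a rate that does not deteriorate as $x\to\infty$.

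Some hypothesis is known to be needed. Embrechts and Goldie (1980) showed that two sub-exponential factors satisfy (1.1) exactly when their sum is sub-exponential. Leslie (1989), the closest predecessor of this paper, constructed a pair for which it is not. Related counterexamples are due to Klüppelberg and Villaseñor (1991) for convolution-equivalent laws and to Lin and Wang (2012) for the larger O-subexponential class. On the positive side, Foss, Korshunov and Zachary (2009) give sufficient conditions for (1.1). Foss and Korshunov (2007, Theorem 9) prove that $\liminf\mu/T=1$ for two non-negative factors, one of them heavy-tailed. We know of no earlier result that determines how large the failure can be, which laws can take part in it, or how many thresholds it can affect.

We answer these three questions. First, $\mu=o(\sqrt T)$ for any fixed number of sub-exponential factors, and this bound is optimal already for two. Thus the catastrophe principle can return nearly the square of the true probability, but nothing smaller. Second, adding an independent $Y$ preserves the sub-exponential class if and only if $Y$ has a finite exponential moment of some positive order. In particular, *every* sub-exponential law is one half of a counterexample of Leslie's type. Third, $\mu/T$ can diverge along a set of thresholds of density one, although its lower limit is always one.

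The same construction shows how far the results of Pourbabaee and Shams Solari can be extended. Their comparability condition cannot be relaxed by any unbounded factor, and we find the exact price of relaxing it for one sub-exponential summand. Without the condition, their constant CMC error exponent has to be replaced by $\mu^{1-1/N}$ times a function that may diverge arbitrarily slowly.

Section 2 recalls the comparable case. Section 3 contains the square-root law, the construction and the analysis of CMC. Section 4 treats a portfolio whose systematic part has a prescribed law, and Section 5 gives the density-one example. Most proofs are in the appendix.

## 2. Comparable Factors

Throughout, $N\ge2$ is fixed and $X_1,\dots,X_N$ are independent real random variables with tails $\bar F_i$. Loadings are absorbed into the factors. We write $S_N$ for the sum and $M_N$ for the maximum, so that $\mathsf P[M_N>x]\sim T(x)$. For a finite measure $\nu$, put $\bar\nu(u)=\nu(u,\infty)$ and let $|\nu|$ be its mass. Unless stated otherwise, limits are taken as $x\to\infty$ with the laws fixed.

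**Definition 2.1.** A random variable $X$ with everywhere positive tail $\bar F$ is *sub-exponential* if iid copies $V_1,V_2,\dots$ of $X\vee0$ satisfy $\mathsf P[V_1+V_2>x]\sim2\bar F(x)$. It is *heavy-tailed* if $\mathsf Ee^{sX}=\infty$ for all $s>0$.

Nothing is assumed about left tails. We use three standard properties of a sub-exponential $X$ (Foss, Korshunov and Zachary, 2013, Chapters 2 and 3).

- **(S1)** $\mathsf P[V_1+\dots+V_k>x]\sim k\bar F(x)$ for every $k$.
- **(S2)** $\bar F(x+b)\sim\bar F(x)$ for every $b$. Consequently $e^{sx}\bar F(x)\to\infty$ for every $s>0$.
- **(S3)** If $Y$ is independent of $X$ and $\mathsf P[Y>x]=o(\bar F(x))$, then $X+Y$ is sub-exponential and $\mathsf P[X+Y>x]\sim\bar F(x)$.

A tail $\bar G$ is *regularly varying (RV)* with exponent $\alpha>0$ if $\bar G(tx)\sim t^{-\alpha}\bar G(x)$ for all $t>0$. Potter's bound (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6) then gives an $x_0$ such that

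$$\bar G(u)/\bar G(x)\ge\tfrac12(x/u)^{\alpha+1},\qquad u\ge x\ge x_0. \tag{2.1}$$

**Condition 2.2.** For some RV tail $\bar G$, $\bar F_i/\bar G\to c_i\in[0,\infty)$ for every $i$, and the $c_i$ are not all zero.

This is the setting of Pourbabaee and Shams Solari (2019). Their Theorem 3.8 gives (1.1). Their Theorem 3.16 compares CMC with crude Monte-Carlo at relative precision $\kappa$: for large $x$, the ratio of the two error probabilities decays in the sample size $n$ at least like $e^{-rn}$, for any $r<2\kappa^2N^{-2\alpha}$.

## 3. Sub-Exponential Factors

We now drop Condition 2.2. Our upper bounds contain a factor $o(1)$, and the following notion lets us say that this factor can vanish arbitrarily slowly.

**Definition 3.1.** A *gauge* is a non-decreasing function $\rho:(0,\infty)\to(0,\infty)$ with $\rho(0+)=0$.

**Theorem 3.2 (Square-root law).** *Let $1\le m<N$ be integers.*

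*(i) If $X_1,\dots,X_N$ are independent and sub-exponential, then*

$$\mathsf P[S_N>x,\ M_N\le x/m]=o\big(T(x)^{m/(m+1)}\big).$$

*In particular, $\mu(x)=o\big(\sqrt{T(x)}\big)$.*

*(ii) For every gauge $\rho$ there are independent non-negative sub-exponential factors with densities, and thresholds $x_j\to\infty$, such that*

$$\mathsf P[S_N>x_j,\ M_N\le x_j/m]\ge\rho(T(x_j))\,T(x_j)^{m/(m+1)}.$$

*For $m=1$ this gives $\mu(x_j)\ge\rho(T(x_j))\sqrt{T(x_j)}$.*

The exponents do not depend on $N$. Since $m/(m+1)<1$, a large sum with no dominant summand can be far more likely than a large maximum. The next theorem shows that sub-exponentiality places no restriction at all on how the factors share a large loss. Let $\Delta=\{t\in[0,1]^N:\sum_it_i=1\}$.

**Theorem 3.3.** *There are independent non-negative sub-exponential factors $X_1,\dots,X_N$ with the following property. For every probability measure $\pi$ on $\Delta$, the law of $(X_1,\dots,X_N)/x$ given $S_N>x$ converges weakly to $\pi$ along some sequence $x\to\infty$.*

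One model therefore shows a single big jump at some thresholds and equal shares $(1/N,\dots,1/N)$ at others. The latter is the behavior of iid Gaussian factors.

All of our examples are assembled from one kind of measure.

**Definition 3.4.** A *seed* is a non-zero, finitely supported measure $\sigma$ on $(0,\infty)$ with $|\sigma|\le1/2$. Given $0<\varepsilon<\tau$, put $\gamma=(\tau-\varepsilon)/2$ and let $\lambda$ be the law with

$$\bar\lambda(u)=e^{-\varepsilon u}(1+\gamma u)^{-2},\qquad u\ge0.$$

The *block* with seed $\sigma$, rates $(\varepsilon,\tau)$ and weight $\eta>0$ is

$$\nu=\eta\sum_{l\ge1}l^{-2}\,\sigma^{*l}*\lambda. \tag{3.1}$$

The hazard rate of $\lambda$ lies between $\varepsilon$ and $\tau$, and $|\nu|\le2\eta|\sigma|\le\eta$. The inverse squares are the classical device for bounding a convolution square by a multiple of the original (Chover, Ney and Wainger, 1973). Let $\nu_0$ be the uniform law on $[0,1]$.

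**Proposition 3.5.** *Let $\nu_1,\nu_2,\dots$ be blocks with $\sum_j\eta_j\le1/2$ and $\eta_j\tau_j/\gamma_j\to0$. Suppose that the numbers*

$$I_j=\int(e^{\tau_jv}-1)\,(\nu_0+\dots+\nu_{j-1})(dv) \tag{3.2}$$

*are finite and tend to zero. Then*

$$F=\theta\nu_0+\sum_{j\ge1}\nu_j,\qquad\theta=1-\sum_{j\ge1}|\nu_j|, \tag{3.3}$$

*is a sub-exponential law with a density.*

The seed of a block may be chosen freely after its weight and rates, because it constrains only later blocks.

**Remark 3.6.** The square root arises as follows. Give one factor the seed $p\delta_{x-y}$, where $e^{-\varepsilon y}=p$ and $y\ll x$. This factor comes within $y$ of the threshold with probability of order $p$. To cross the threshold alone it needs a second jump, or a value of $\lambda$ above $y$, and either costs another factor $p$. A second factor, with seed $\frac12\delta_y$, closes the gap at a cost that does not depend on $p$, while it almost never reaches $x$ itself.

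### 3.1. Conditional Monte-Carlo Algorithm

Assume that the factors are atomless. Let $S_{N,-i}$ and $M_{N,-i}$ be the sum and the maximum with $X_i$ left out. One replication of the algorithm is:

1. Draw $X_1,\dots,X_N$ independently from their laws.
2. For each $i$, compute $Z_i=\mathsf P[S_N>x,\ M_N=X_i\mid X_{-i}]=\bar F_i\big((x-S_{N,-i})\vee M_{N,-i}\big)$.
3. Return $Z(x)=\sum_iZ_i$.

Then $\mathsf EZ(x)=\mu(x)$. Write $\bar Z_n(x)$ for the average of $n$ independent replications.

**Remark 3.7.** For sub-exponential factors, (S2) gives $Z(x)/T(x)\to1$ almost surely. So whenever (1.1) holds, and in particular in the iid case, one replication is asymptotically accurate in probability, even if its variance is large.

### 3.2. CMC Concentration and Its Limits

**Theorem 3.8.** *(i) Let the factors be independent, atomless and sub-exponential. For every $C>0$ there is an $x_0$ such that for all $x\ge x_0$, $n\ge1$ and $0<\kappa<1$,*

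$$\mathsf P\big[|\bar Z_n(x)-\mu(x)|>\kappa\mu(x)\big]\le2\exp\big\{-Cn\kappa^2\mu(x)^{1-1/N}\big\}.$$

*(ii) For every gauge $\rho$ there are such factors, and thresholds $x_j\to\infty$, such that for all $j,n\ge1$,*

$$\mathsf P\Big[\bar Z_n(x_j)\le\frac{\mu(x_j)}j\Big]\ge\Big(1-\frac1j\Big)\exp\Big\{-\frac{n\,\mu(x_j)^{1-1/N}}{\rho(\mu(x_j))}\Big\}.$$

*Proof of (i).* As observed by Asmussen and Kroese (2006), $(x-S_{N,-i})\vee M_{N,-i}\ge x/N$. Hence $0\le Z(x)\le T(x/N)$. By the multiplicative Chernoff bound, the error probability is at most

$$2\exp\{-n\kappa^2\mu(x)/(3T(x/N))\}.$$

Lemma A.1 gives $T(x/N)=o(T(x)^{1/N})$. Also $\mu(x)\ge\mathsf P[S_{N,-i}>-b]\,\bar F_i(x+b)$ for all $i$ and $b$, so $T=O(\mu)$ by (S2). Therefore $T(x/N)=o(\mu(x)^{1/N})$. ∎

Crude Monte-Carlo needs on the order of $1/\mu$ samples, and by (i) CMC needs $o(\mu^{-(1-1/N)})$. Part (ii), applied with the gauge $\sqrt\rho$, shows that no more can be guaranteed. With at most $\rho(\mu)\mu^{-(1-1/N)}$ samples, $\bar Z_n/\mu\to0$ in probability along $x_j$.

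With $\rho(t)=t^{1/4}$, the exponent per sample in (ii) tends to zero. So the threshold-independent rate $r>0$ recalled in Section 2 does not extend to sub-exponential factors.

## 4. Market Portfolio with a Sub-Exponential Residual

So far we have designed all the factors ourselves. Now write the index return as $Y+X$, where the systematic part $Y$ has a *prescribed* tail $\bar G$, and the independent residual $X$ has a sub-exponential tail $\bar F$. Here $\mu(x)=\mathsf P[X+Y>x]$ and $T=\bar F+\bar G$. One might expect a sufficiently regular $Y$ to guarantee (1.1). No heavy-tailed $Y$ does.

**Theorem 4.1.** *For any real random variable $Y$, the following are equivalent.*

*(a) $\mathsf Ee^{sY}<\infty$ for some $s>0$.*

*(b) $X+Y$ is sub-exponential for every sub-exponential $X$ independent of $Y$.*

*(c) $\mu\sim T$ for every such $X$.*

*If they fail, there are a non-negative sub-exponential $X$ and thresholds $x_j\to\infty$ with $\mu(x_j)\ge T(x_j)^{1/2+1/j}$.*

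For RV $\bar G$ we can find the exact order of the worst case. This covers any $Y$ that is a sum of factors obeying Condition 2.2. We can also limit how much heavier than $Y$ the residual may be. Call $H:[0,\infty)\to(0,1]$ an *envelope* if $H$ is non-increasing and $w=H/\bar G$ is non-decreasing and unbounded. The envelope $H\equiv1$ imposes no restriction.

**Theorem 4.2.** *Let $\bar G$ be RV with exponent $\alpha>0$ and let $H$ be an envelope. Put*

$$W(x)=\min\{w(x),T(x)^{-1/2}\},\qquad\Psi(x)=W(x)\,\bar G(\log W(x)).$$

*(i) If $X$ is sub-exponential and $\bar F\le H$ eventually, then $\mu(x)/T(x)=o(\Psi(x))$.*

*(ii) For every gauge $\rho$ there are such an $X$ and thresholds $x_j\to\infty$ with $T(x_j)\le2\bar G(x_j)$ and*

$$\mu(x_j)/T(x_j)\ge\max\{j,\ \rho(T(x_j))\Psi(x_j)\}.$$

**Example 4.3.** If $Y$ is Pareto with exponent $\alpha$ and $H\equiv1$, the optimal bound is

$$\mu=o\big(\sqrt T\,(\log(1/T))^{-\alpha}\big).$$

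There is a residual for which both tails at $x_j$ are $O(x_j^{-\alpha})$, while the LDP is $x_j^{-\alpha/2+o(1)}$.

**Remark 4.4.** The ratio $w$ can grow arbitrarily slowly. Indeed, take $w=\phi(1/\bar G)$, where $\phi$ is concave, increasing and unbounded, with $0\le\phi(s)\le s$. Hence the bound $\bar F_i=O(\bar G)$ contained in Condition 2.2 cannot be weakened by any factor that tends to infinity, even for a single sub-exponential summand.

## 5. An Explicit Example

The preceding examples concern sequences of thresholds. Some restriction of this kind is unavoidable, since $\liminf\mu/T=1$ for a non-negative heavy-tailed pair. Nevertheless, the thresholds at which (1.1) is accurate can form a set of density zero.

For $j\ge3$, let $a_j=2^{j^2}$ and let $\nu_j$ be the block with

$$\sigma_j=e^{-a_j/j}\delta_{a_j},\qquad\varepsilon_j=\frac1{j-3/2},\qquad\tau_j=\frac1{j-2},\qquad\eta_j=2^{-j-1}.$$

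Form $F_1$ from the odd blocks and $F_2$ from the even blocks, as in (3.3).

**Theorem 5.1.** *Both $F_1$ and $F_2$ are sub-exponential. There is a set $\mathcal D$ with $\mathrm{Leb}(\mathcal D\cap[0,z])/z\to1$ such that, for every $\beta<1$ and all sufficiently large $x\in\mathcal D$,*

$$\mathsf P[X_1+X_2>x]\ge e^{x^\beta}\big(\bar F_1(x)+\bar F_2(x)\big).$$

No sub-exponential pair can satisfy this with $\beta=1$, by (S2). In the example, the cheapest way to reach $x$ combines large jumps of one factor with smaller jumps of the other, and the two factors exchange roles at each scale.

## 6. Conclusion

For a fixed number of independent sub-exponential factors, the sum of the marginal tails determines the LDP up to a square root, and in general no better. The accuracy of (1.1) and the threshold-independent efficiency of CMC both require a relation between the tails. One question is left open. The example of Section 5 fails on a set of density one, but we do not claim that it reaches the square root there. We do not know whether $\mu\ge T^{1-c}$ can hold on such a set for some $c>0$.

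## Appendix A. Proofs

### A.1. Proof of Proposition 3.5

We first record two properties of a block. The hazard rate of $\lambda$ is at most $\tau$, and $\nu$ is a mixture of translates of $\lambda$. Hence

$$\bar\nu(u-v)\le e^{\tau v}\bar\nu(u),\qquad u\in\mathbb R,\ v\ge0. \tag{A.1}$$

The density of $\lambda$ is at most $\tau\bar\lambda$. Splitting the next integral at $u/2$ gives, for $u\ge0$,

$$\overline{\lambda*\lambda}(u)\le\bar\lambda(u)+\tau e^{-\varepsilon u}\int_0^u\frac{dv}{(1+\gamma v)^2(1+\gamma(u-v))^2}\le\frac{9\tau}\gamma\bar\lambda(u).$$

The resulting bound is trivial for $u<0$. The same splitting gives $\sum_{i=1}^{l-1}i^{-2}(l-i)^{-2}\le16l^{-2}$. Squaring (3.1) therefore yields

$$\overline{\nu*\nu}\le144\,(\eta\tau/\gamma)\,\bar\nu. \tag{A.2}$$

Put $F_{<j}=\theta\nu_0+\nu_1+\dots+\nu_{j-1}$. Then

$$F*F=\theta^2\nu_0*\nu_0+\sum_{j\ge1}\big(\nu_j*\nu_j+2\nu_j*F_{<j}\big).$$

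By (A.1), $\overline{\nu_j*F_{<j}}\le(1+I_j)\bar\nu_j$. With (A.2), this gives for $u>2$

$$\overline{F*F}(u)\le\sum_{j\ge1}(2+e_j)\bar\nu_j(u),\qquad e_j=2I_j+144\eta_j\tau_j/\gamma_j\to0.$$

Since $I_{j+1}<\infty$, we have $\bar\nu_j(u)=o(e^{-\tau_{j+1}u})$. On the other hand, (A.1) gives $\bar F(u)\ge|\nu_{j+1}|e^{-\tau_{j+1}u}$. So each fixed block has tail $o(\bar F)$, and $\limsup\overline{F*F}/\bar F\le2$. The matching lower bound is $\overline{F*F}\ge2\bar F-\bar F^2$. Every term of (3.3) has a density. ∎

### A.2. Construction in stages

Except in Section 5, the examples are built in stages $j=1,2,\dots$. Stage $j$ gives one new block to each factor under construction and fixes a threshold $x_j\ge j$. The blocks of a stage share $\eta$, $\varepsilon$ and $\tau=3\varepsilon$, so $\tau/\gamma=3$. The choices are made in this order.

1. Take $\varepsilon$ so small that $I_j\le1/j$ for each factor. This is possible because every block has a finite exponential moment: $\int e^{sv}\sigma(dv)\le1$ for small $s>0$.
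2. Take $\eta\le2^{-j-1}$, subject to the bounds imposed by earlier stages.
3. Choose the seeds and $x_j$.
4. Choose $\zeta_j>0$ and require $\eta_l\le2^{-l}\zeta_j$ for all $l>j$.

Whatever is done in step 3, the final laws are sub-exponential by Proposition 3.5.

The *provisional law* of a factor at stage $j$ is (3.3) formed from its first $j$ blocks. It is within $\zeta_j$ of the final law in total variation. Suppose that finitely many strict inequalities among probabilities of fixed events hold for the provisional laws. We always take $\zeta_j$ so small that they also hold for the final laws. It then remains to describe step 3, in which $\eta$ and $\varepsilon$ are constants. We write $x$ for $x_j$.

Under the provisional law we can write $X_i=J_i+D_i$, with $D_i>0$ almost surely. If $X_i$ comes from the new block, $J_i$ is a sum of $l\ge1$ atoms of the seed and $D_i\sim\lambda$ is independent of $J_i$. Otherwise $J_i=0$. If the atoms are moved and their masses kept, the joint law of $D_i$ and the numbers of times each atom is used does not change.

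### A.3. Proof of Theorem 3.2

We start with a standard consequence of (S1).

**Lemma A.1.** *If $F$ is sub-exponential and $k\ge2$ is an integer, then $\bar F(x/k)^k=o(\bar F(x))$.*

*Proof.* If $V_1,\dots,V_k$ all exceed $x/k$, their sum exceeds $x$. Hence

$$\bar F(x/k)^k\le\mathsf P\Big[\sum_lV_l>x,\ \max_lV_l\le x\Big]+k\bar F(x)\bar F(x/k).$$

The first term is $o(\bar F(x))$ by (S1), because $\mathsf P[\max_lV_l>x]\sim k\bar F(x)$. So is the second. ∎

*Part (i).* We round the summands to unit fractions of $x$, as in harmonic bin packing (Lee and Lee, 1985). Put $Q=Nm(m+1)(m+2)$. On the event $\{S_N>x,\ M_N\le x/m\}$, let $A=\{i:X_i>x/Q\}$. For $i\in A$, define the integer $k_i\in[m+1,Q]$ by

$$x/k_i<X_i\le x/(k_i-1).$$

Then $\sum_{i\in A}1/(k_i-1)>1-N/Q$. We claim that

$$\sum_{i\in A}\frac1{k_i}\ge\frac m{m+1}. \tag{A.3}$$

Let $q$ be the number of indices with $k_i=m+1$. If $q\ge m$, the claim is clear. Suppose $q\le m-1$. For $k\ge m+2$ we have $\frac1k\ge\frac{m+1}{m+2}\cdot\frac1{k-1}$, so

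$$\sum_{i\in A}\frac1{k_i}\ge\frac q{m+1}+\frac{m+1}{m+2}\Big(1-\frac qm-\frac NQ\Big)\ge\frac m{m+1}+\frac{1-q/m}{(m+1)(m+2)}-\frac NQ\ge\frac m{m+1}.$$

There are finitely many patterns $(A,(k_i))$. By independence, Lemma A.1 and (A.3), each has probability at most

$$\prod_{i\in A}\bar F_i(x/k_i)=o\big(T(x)^{m/(m+1)}\big).$$

The bound on $\mu$ follows from $\mu\le T+\mathsf P[S_N>x,\ M_N\le x]$.

*Part (ii).* At stage $j$, put $c=(\eta/2)^{m+1}$. Choose $p\le2^{-m}$ with $\rho(Np^{m+1})\le c/N$, and let $y=\varepsilon^{-1}\log(1/p)$. Give the factors $i\le m$ the seed $p\delta_a$, where $a=(x-y)/m$. Give the others the seed $\frac12\delta_y$. Now let $x\to\infty$.

Consider the event on which

- $J_i=a$ and $D_i\le y/m$ for all $i\le m$,
- $J_{m+1}=y$, and
- $X_i\le x/m$ for all $i>m$.

On this event $S_N>x$ and $M_N\le x/m$. The laws of the factors $i>m$ do not depend on $x$, and $\bar\lambda(y/m)<p^{1/m}\le1/2$. So for large $x$,

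$$\mathsf P[S_N>x,\ M_N\le x/m]>cp^m.$$

For $i\le m$, the event $X_i>x$ requires more than $m$ jumps, or exactly $m$ jumps and $D_i>y$, or $D_i>x/m$. Since $\bar\lambda(y)\le p$,

$$\limsup_{x\to\infty}\mathsf P[X_i>x]\le\eta p^{m+1}\sum_{l\ge m}l^{-2}<p^{m+1}.$$

For $i>m$ the tail at $x$ tends to zero. Hence $T(x)<Np^{m+1}$ for large $x$. Fix such an $x$ as $x_j$. Both strict inequalities pass to the final laws, and

$$cp^m\ge(c/N)\,T(x_j)^{m/(m+1)}\ge\rho(T(x_j))\,T(x_j)^{m/(m+1)}.\qquad∎$$

### A.4. Proof of Theorem 3.3

Let $t^1,\dots,t^d\in\Delta$ have positive coordinates. For an array $k=(k_{is})$ of non-negative integers, write $\langle k,t\rangle=\sum_{i,s}k_{is}t_i^s$ and $|k|=\sum_{i,s}k_{is}$. Call the points *generic* if $\langle k,t\rangle=1$ holds only for the $d$ arrays that have ones in a single column $s$ and zeros elsewhere.

For any other array, the affine function $\langle k,t\rangle-1$ does not vanish identically on $\Delta^d$. Hence almost every choice of points is generic. We can therefore choose a sequence of probability measures with finite generic supports that has every probability measure on $\Delta$ as a weak limit point.

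Let $\sum_s\pi_s\delta_{t^s}$ be the $j$th measure of this sequence. At stage $j$, use the seeds

$$\sigma_i=\sum_{s=1}^d\pi_s^{1/N}e^{-Lt_i^s}\,\delta_{xt_i^s}, \tag{A.4}$$

which have mass at most $1/2$ for large $L$. The law of $\xi=(J_1,\dots,J_N)/x$ does not depend on $x$.

Let $k_{is}$ count how often factor $i$ uses its $s$th atom. The array with ones in column $s$ gives $\xi=t^s$ and has probability $\eta^N\pi_se^{-L}$. Bounding the multinomial coefficients shows that any array $k$ has probability at most $d^{|k|}e^{-L\langle k,t\rangle}$. These bounds are summable for large $L$. By dominated convergence,

$$\mathsf P\Big[\sum_i\xi_i>1\Big]\le\sum_{\langle k,t\rangle>1}d^{|k|}e^{-L\langle k,t\rangle}=o(e^{-L}),\qquad L\to\infty. \tag{A.5}$$

By genericity we can thus fix $L$ so that the law of $\xi$ given $\sum_i\xi_i\ge1$ is within $1/j$ of $\sum_s\pi_s\delta_{t^s}$ in total variation.

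Now let $x\to\infty$. Since $X_i/x=\xi_i+D_i/x$ and $D_i>0$, almost surely

$$(X_1,\dots,X_N)/x\to\xi,\qquad1_{[S_N>x]}\to1_{[\sum_i\xi_i\ge1]}. \tag{A.6}$$

For large $x_j$, the conditional law in the theorem is therefore within $2/j$ of the $j$th measure in the Prokhorov metric. A small $\zeta_j$ keeps it within $3/j$ under the final laws. ∎

### A.5. Proof of Theorem 3.8(ii)

Fix one generic point $t\in\Delta$ with $1/(2N)<t_i<1/(N-1)$ for all $i$. At stage $j$, use the seeds (A.4) with $d=1$, each multiplied by $p\in(0,1]$. With $c=\eta^Ne^{-L}$, we have $\mathsf P[\xi=t]=cp^N$.

Any $k$ with $\langle k,t\rangle>1$ has $|k|\ge N$, so the bound (A.5) gains a factor $p^N$. We can therefore fix $L$ such that, for all $p$,

$$\mathsf P\Big[\sum_i\xi_i>1\Big]<\frac{cp^N}{2j^2}.$$

Next fix $p$ with $Np^{N-1}\le1/2$ and $\rho(2cp^N)\le c/(4N)$. Note that $\mathsf P[\xi_i>0]\le2\eta p<p$, and that $\xi_i>0$ implies $\xi_i>1/(2N)$. By (A.6), for large $x$,

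$$\frac{cp^N}2<\mu(x)<2cp^N,\qquad\bar F_i\Big(\frac x{2N}\Big)<p,\qquad\mathsf P\Big[S_N>x,\ \min_iX_i\le\frac x{2N}\Big]<\frac{\mu(x)}{2j^2}. \tag{A.7}$$

Fix such an $x$ as $x_j$. From here on we work with the final laws, which also satisfy (A.7).

Let $B_i$ be the event that all factors other than $X_i$ exceed $x/(2N)$, and let $B=\bigcup_iB_i$. Then $\mathsf P[B]\le Np^{N-1}\le1/2$, and

$$2\mathsf P[B]\le\frac{4N}c\,\mu^{1-1/N}\le\frac{\mu^{1-1/N}}{\rho(\mu)}.$$

Since $1-u\ge e^{-2u}$ on $[0,1/2]$, all $n$ replications avoid $B$ with probability at least $\exp\{-n\mu^{1-1/N}/\rho(\mu)\}$.

The event $B_i$ is determined by $X_{-i}$, and ties have probability zero. So (A.7) gives

$$\mathsf E[Z;B^c]\le\sum_i\mathsf E[Z_i;B_i^c]=\sum_i\mathsf P[S_N>x,\ M_N=X_i,\ B_i^c]\le\frac\mu{2j^2}.$$

Given that all replications avoid $B$, the mean of $\bar Z_n$ is thus at most $\mu/j^2$. By Markov's inequality, $\bar Z_n\le\mu/j$ with conditional probability at least $1-1/j$. ∎

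### A.6. Proof of Theorem 4.1

If (a) holds, then $\bar G=o(\bar F)$ by (S2), and (S3) gives (b) and (c).

Suppose that (a) fails. At stage $j$ there are arbitrarily large $y$ with $\bar G(y)\ge e^{-\varepsilon y/j}$. Pick one for which $p:=e^{-\varepsilon y}\le\eta^j$, and give $X$ the seed $p\delta_{x-y}$. The term $l=1$ of the new block $\nu$ shows that

$$\mu(x)\ge\eta p\,\bar G(y)\ge p^{1+2/j}.$$

Moreover,

$$\bar\nu(x)\le\eta\Big(pe^{-\varepsilon y}+\sum_{l\ge2}l^{-2}p^l\Big)\le2\eta p^2\le p^2/2.$$

So $\bar F(x)+\bar G(x/2)<p^2$ for large $x$. Fixing such an $x$ as $x_j$, we obtain for the final law

$$\mu(x_j)\ge\big(\bar F(x_j)+\bar G(x_j/2)\big)^{1/2+1/j}. \tag{A.8}$$

This proves the last assertion and disproves (c).

To disprove (b), suppose that $X+Y$ is sub-exponential, and let $V,V'$ be independent copies of it. Since $X\ge0$, we have $\bar G\le\mu$. By (S2), $\bar F\le C\mu$ on some half-line. Take $b>0$ in that half-line and $x>b$. Conditioning on one variable at a time gives

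$$\mathsf P[X+Y>x,\ X>b,\ Y>b]\le C\,\mathsf P[V+V'>x,\ V>b,\ V'>b].$$

The event on the right and the events $\{V>x,V'\le b\}$ and $\{V'>x,V\le b\}$ are disjoint subsets of $\{(V\vee0)+(V'\vee0)>x\}$. Its probability is therefore at most $(2\mu(b)+o(1))\mu(x)$.

Fix $b$ with $2C\mu(b)<1/2$. Then for large $x$,

$$\mu(x)\le2\bar F(x-b)+2\bar G(x-b)\le3\big(\bar F(x)+\bar G(x/2)\big),$$

which contradicts (A.8). ∎

### A.7. Proof of Theorem 4.2

*Part (i).* We have $W\to\infty$, and $\log W=O(\log x)$ by (2.1). Fix $K\ge1$ and put $z=K\log W$, so that $z\le x/2$ eventually. Splitting according to the value of $Y$ gives

$$\mu(x)\le\bar F(x-z)+\bar F(x/2)\,\bar G(z)+\bar G(x/2).$$

By (S2), $\bar F(u-1)\le e^{1/(2K)}\bar F(u)$ for large $u$. Iterating gives $\bar F(x-z)\le2\sqrt W\,T$.

With $C=2^{\alpha+1}$, eventually $\bar G(x/2)\le CT$. The envelope and Lemma A.1 then give

$$\bar F(x/2)\le\min\{w(x)\bar G(x/2),\sqrt T\}\le CWT.$$

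Hence

$$\mu/T\le2\sqrt W+CW\bar G(K\log W)+C.$$

Since $\sqrt W\,\bar G(\log W)\to\infty$, we get $\limsup\mu/(T\Psi)\le CK^{-\alpha}$. Let $K\to\infty$.

*Part (ii).* The function $H_0=\min\{H,\bar G^{1/2}\}$ is again an envelope. Put

$$w_0=H_0/\bar G,\qquad C_0=\sum_{l\ge1}2^{1-l}(l+1)^{\alpha+1}.$$

In step 2 of stage $j$, require also $\eta\le2^{-j}/(2C_0)$. For large $x$, give $X$ the seed $p\delta_{x-y}$, where

$$p=H_0(x),\qquad y=\varepsilon^{-1}\log w_0(x)=O(\log x).$$

We first check the envelope. For $0\le u\le x$, the new block satisfies $\bar\nu(u)\le2\eta p\le2\eta H_0(u)$. For $u>x$, take $x$ larger than the $L^{\alpha+1}$ norm of a variable with law $\lambda$. The inequalities of Markov and Minkowski, followed by (2.1), give

$$\bar\nu(u)\le\eta\sum_{l\ge1}p^l\Big(\frac{(l+1)x}u\Big)^{\alpha+1}\le2C_0\eta\,w_0(x)\bar G(u)\le2C_0\eta H_0(u).$$

Thus $\bar\nu_j\le2^{-j}H_0$, and the final law has $\bar F\le H$ on $[1,\infty)$.

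Next, $pe^{-\varepsilon y}=\bar G(x)$ and $p^2\le\bar G(x)$, so $\bar\nu(x)\le2\eta\bar G(x)\le\bar G(x)/2$. The earlier blocks have exponentially small tails. Hence $T(x)<2\bar G(x)$ for large $x$, and this passes to the final law. It implies $w_0/\sqrt2\le W\le w_0$ at $x$.

By regular variation, for large $x$,

$$\bar G(y)\ge\tfrac12\varepsilon^\alpha\,\bar G\big(\log(w_0/\sqrt2)\big)\ge\tfrac12\varepsilon^\alpha\,\bar G(\log W).$$

Since $\mu(x)\ge\eta p\bar G(y)$, it follows that

$$\mu(x)/T(x)\ge\tfrac12\eta\,w_0(x)\bar G(y)\ge\tfrac14\eta\varepsilon^\alpha\Psi(x).$$

The middle expression tends to infinity with $x$. Choose $x_j$ so large that it is at least $j$ and that $\rho(2\bar G(x_j))\le\eta\varepsilon^\alpha/4$. ∎

### A.8. Proof of Theorem 5.1

*Sub-exponentiality.* We have $\tau_j/\gamma_j=4j-6$, so $\eta_j\tau_j/\gamma_j\to0$. The law $\lambda_i$ is stochastically smaller than the exponential law with rate $\varepsilon_i$, and $\int e^{v/i}\sigma_i(dv)=1$. Hence

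$$\int e^{v/i}\,\nu_i(dv)\le\frac{2\eta_i\varepsilon_i}{\varepsilon_i-1/i}\le i2^{-i}.$$

The blocks that precede $\nu_j$ in the same factor have $i\le j-2$, that is, $\tau_j\le1/i$. Since $\sum_ii2^{-i}<\infty$ and $\tau_j\to0$, dominated convergence shows that the integrals (3.2) are finite and tend to zero. Proposition 3.5 applies to both factors.

*The set of thresholds.* Let $\mathcal D_j$ consist of the points $x=la_j+v$, with $l\ge1$ an integer, for which

$$\frac{a_j}j\le v\le\Big(1-\frac2j\Big)a_j,\qquad x\le\Big(1-\frac2{j+1}\Big)a_{j+1}.$$

Put $\mathcal D=\bigcup_{j\ge4}\mathcal D_j$. Within $[a_j,a_{j+1})$, the complement of $\mathcal D$ consists of a fraction $3/j$ of each period of length $a_j$, together with a final interval of length $2a_{j+1}/(j+1)$.

For $z\in[a_j,a_{j+1})$, the complement therefore has measure $O(z/j)$ in $[a_j,z]$. Its measure in $[0,a_j]$ is at most $a_{j-1}+O(a_j/j)$. So $\mathcal D$ has density one.

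*Lower bound on $\mu$.* Let $x\in\mathcal D_j$ and put

$$R=\frac{la_j}j+\frac v{j-1}.$$

Blocks $j$ and $j-1$ belong to different factors. The sum exceeds $x$ if one factor makes $l$ jumps of size $a_j$ and the other makes $l'=\lceil v/a_{j-1}\rceil$ jumps of size $a_{j-1}$. Since $l,l'\le a_{j+1}$,

$$\mu(x)\ge\frac{\eta_j\eta_{j-1}}{(ll')^2}\,e^{-R-a_{j-1}}\ge\exp\{-R-a_{j-1}-O(j^2)\}.$$

*Upper bound on $T$.* From (3.1), $\bar\nu_i(x)\le2\eta_ie^{-R_i}$, where

$$R_i=\min_{k\ge1}\Big\{\frac{ka_i}i+\varepsilon_i(x-ka_i)_+\Big\}.$$

Because $\varepsilon_i>1/i$, we have $R_i\ge\max\{x,a_i\}/i$. For the same reason, the minimum for $i=j$ is attained at $k=l$ or $k=l+1$. There are three cases.

- For $i<j$,
$$R_i-R\ge\frac x{j-1}-R\ge\frac{a_j}{j(j-1)}.$$
- For $i=j$,
$$R_j-R=\min\Big\{\Big(\varepsilon_j-\frac1{j-1}\Big)v,\ \frac{a_j}j-\frac v{j-1}\Big\}\ge\frac{a_j}{2j^3}.$$
- For $i>j$, the bound $R\le x/j+a_j$ gives
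$$R_i-R\ge\frac{a_{j+1}}{j+1}-\frac xj-a_j\ge\frac{a_{j+1}}{j(j+1)}-a_j\ge a_j.$$

Since $\sum_i2\eta_i\le1$, we obtain $T(x)\le\exp\{-R-a_j/(2j^3)\}$.

Now $a_j/a_{j-1}=2^{2j-1}$. So for large $j$, uniformly on $\mathcal D_j$,

$$\log\frac{\mu(x)}{T(x)}\ge\frac{a_j}{3j^3}.$$

For each $0<\beta<1$, the right side eventually exceeds $a_{j+1}^\beta\ge x^\beta$. ∎

## References

Asmussen, S. and Kroese, D. P. (2006). Improved algorithms for rare event simulation with heavy tails. *Adv. in Appl. Probab.* **38** 545–558.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation.* Cambridge University Press.

Chover, J., Ney, P. and Wainger, S. (1973). Functions of probability measures. *J. Analyse Math.* **26** 255–302.

Embrechts, P. and Goldie, C. M. (1980). On closure and factorization properties of subexponential and related distributions. *J. Austral. Math. Soc. Ser. A* **29** 243–256.

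Foss, S. and Korshunov, D. (2007). Lower limits and equivalences for convolution tails. *Ann. Probab.* **35** 366–383.

Foss, S., Korshunov, D. and Zachary, S. (2009). Convolutions of long-tailed and subexponential distributions. *J. Appl. Probab.* **46** 756–767.

Foss, S., Korshunov, D. and Zachary, S. (2013). *An Introduction to Heavy-Tailed and Subexponential Distributions*, 2nd ed. Springer.

Klüppelberg, C. and Villaseñor, J. A. (1991). The full solution of the convolution closure problem for convolution-equivalent distributions. *J. Math. Anal. Appl.* **160** 79–92.

Lee, C. C. and Lee, D. T. (1985). A simple on-line bin-packing algorithm. *J. ACM* **32** 562–572.

Leslie, J. R. (1989). On the non-closure under convolution of the subexponential family. *J. Appl. Probab.* **26** 58–66.

Lin, J. and Wang, Y. (2012). New examples of heavy-tailed O-subexponential distributions and related closure properties. *Statist. Probab. Lett.* **82** 427–432.

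Pourbabaee, F. and Shams Solari, O. (2019). Large deviations of factor models with regularly-varying tails: asymptotics and efficient estimation. arXiv:1903.12299.
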